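# PROXIMAL POINT ALGORITHMS ON HADAMARD MANIFOLDS: EXACT ORDERS OF CONVERGENCE AND LIMITING DIRECTIONS FOR SUBANALYTIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the convergence rates of the exact proximal point algorithm on a real-analytic Hadamard manifold of dimension $m$. The vector field is assumed to be monotone, with a singularity, a subanalytic graph, and everywhere defined resolvents. No error bound or sharpness condition is imposed. If the parameters $\lambda_n$ stay in a compact subinterval of $(0,+\infty)$, then every sequence terminates, or converges superlinearly with an exact rational order, or converges linearly and no faster, or has an error of exact order $n^{-p}$ with $p$ rational. At most $2m$ orders occur among the nonterminating sequences with a given limit, and this bound is attained. For the subdifferential of a subanalytic convex function, and any parameters with $\sum_n\lambda_n^{-1}=+\infty$, both the secants and the step directions of a nonterminating sequence converge. The same proof gives limiting tangents for the nonconstant gradient trajectories of a convex analytic function with a minimizer, which is the convex case of the Arnold–Thom conjecture. For general monotone fields the directions need not converge.

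**Key words.** proximal point algorithm, Hadamard manifolds, monotone vector fields, subanalytic sets, exact order of convergence, gradient conjecture

**AMS subject classifications.** Primary, 49J40; Secondary, 47H05, 32B20, 90C25

## 1. Introduction

Many problems that are not convex or monotone in linear coordinates become so for a Riemannian metric of nonpositive curvature. The manifolds that arise in practice, such as hyperbolic spaces and spaces of positive definite matrices, are real analytic. The data are usually built from analytic functions by taking maxima, distances, and constraints, and so they are subanalytic. This paper studies how fast, and from which direction, the proximal point algorithm approaches a solution of such a problem.

The algorithm goes back to Martinet [21] and Rockafellar [24] in Hilbert spaces. It was carried over to Hadamard manifolds by Ferreira and Oliveira [12] for convex functions, and by Li, López, and Martín-Márquez [15] for monotone vector fields. Given a multivalued vector field $A$ on a Hadamard manifold $M$ and parameters $\lambda_n>0$, it seeks a point of $S:=A^{-1}(0)$ as follows.

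**Algorithm P.** Choose $x_0\in M$. For $n=0,1,\dots$, find $x_{n+1}$ with
$$0\in A(x_{n+1})-\lambda_n\exp_{x_{n+1}}^{-1}x_n. \tag{1.1}$$

Wang, Li, Lopez, and Yao [26] proved linear convergence of this algorithm and of two inexact versions under metric subregularity. They also proved finite termination under a weak sharp minima-like condition; see [4, 18] for related results on minimization. In linear spaces, further rates follow from growth conditions [19], the Łojasiewicz inequality [1], and Hölder subregularity [5, 17, 20].

These results bound the error from above. They do not say how fast a given sequence actually converges, and sequences with the same limit may behave very differently. Exact orders have been computed in special cases, notably on the line and in the plane [2].

Our aim is to describe all the behaviors that can occur. Let $M$ be real analytic of dimension $m$. Let $A$ be monotone, with $S\ne\emptyset$, a subanalytic graph, and everywhere defined resolvents. Consider a nonterminating sequence with limit $\bar x$, and put $r_n:=d(x_n,\bar x)$. We prove in Theorem 3.7 that, if $\sup_n\lambda_n<+\infty$, there is a rational number $k>0$ with
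$$r_n\asymp\sum_{j\ge n}\lambda_j^{-1}r_{j+1}^{\,k}. \tag{1.2}$$
Here $\asymp$ means that the ratio of the two sides stays between positive constants, which may depend on the sequence. Relation (1.2) holds with equality for the field $x\mapsto x^k$ on the half-line. Thus every sequence imitates a scalar model. Moreover, at most $2m$ exponents $k$ occur at a given $\bar x$.

If also $\inf_n\lambda_n>0$, the cases $k<1$, $k=1$, and $k>1$ give, respectively, $r_{n+1}\asymp r_n^{1/k}$, linear convergence, and $r_n\asymp n^{-1/(k-1)}$. In particular, sublinear rates never involve logarithmic factors or irrational powers.

More is true when $A=\partial f$ for a proper lower semicontinuous convex function with a subanalytic graph. Assuming only $\sum_n\lambda_n^{-1}=+\infty$, Theorem 4.4 shows that the secants and the step directions converge, and that
$$r_n-r_{n+1}=(a+o(1))\,\lambda_n^{-1}r_{n+1}^{\,k}, \tag{1.3}$$
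where $(k,a)$ belongs to a finite set determined by $f$ and $\bar x$.

The closest earlier work concerns flows. Kurdyka, Mostowski, and Parusiński [14] proved Thom's conjecture that convergent analytic gradient trajectories have limiting secants. Choi and Hung [7] determined the rates of such trajectories and treated infinite-dimensional equations. Bungert and Burger [6] studied asymptotic profiles for homogeneous convex functionals. The stronger assertion that the tangents converge is known as the Arnold–Thom conjecture [8]; Theorem 5.2 proves it for convex analytic functions. Convexity alone does not give even limiting secants [9].

Our main tool is a finite chain of cones attached to a singularity, whose construction needs no potential function. We combine it with the scaling argument of Bénilan and Crandall [3] and with a control function of the type introduced in [14]. To our knowledge, Theorems 3.7 and 4.4 are new also in Euclidean spaces. Inexact algorithms are not treated here.

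Section 2 collects the preliminaries. Exact orders are obtained in section 3, and limiting directions in section 4. Section 5 contains applications, and section 6 gives examples showing the limits of the results.

## 2. Preliminaries

Throughout, $M$ is an $m$-dimensional Hadamard manifold with a real-analytic metric. We use the comparison inequality
$$d^2(x,y)+d^2(y,z)-2\langle\exp_y^{-1}x,\exp_y^{-1}z\rangle\le d^2(x,z). \tag{2.1}$$
A multivalued vector field $A$ is *monotone* if
$$\langle v,\exp_x^{-1}p\rangle+\langle q,\exp_p^{-1}x\rangle\le0\quad\text{for all }(x,v),(p,q)\in\operatorname{gph}A.$$
We always assume that $A$ is monotone, that $S\neq\emptyset$, and that the following conditions hold.

**(H1)** For all $x\in M$ and $c>0$, there is a point $z=:J_cx$ with $c^{-1}\exp_z^{-1}x\in A(z)$.

**(H2)** The graph of $A$ is a subanalytic subset of $TM$.

The resolvent $J_c$ is single valued and nonexpansive [16]. Hence $\operatorname{gph}A=\{(x,v):J_1(\exp_xv)=x\}$ is closed. Condition (H1) holds for maximal monotone fields with domain $M$ [26, Remark 2.1]. By Minty's theorem, it also holds for all maximal monotone operators on $\mathbb R^m$.

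We work with globally subanalytic sets, that is, sets definable in the structure $\mathbb R_{\rm an}$. They include the semialgebraic sets and the bounded subanalytic subsets of $\mathbb R^l$. Assertions (i) and (ii) below can be found in [10], and (iii) is [22, Proposition 5.2].

**Proposition 2.1.**

(i) *Globally subanalytic sets are stable under first-order definitions, and their families admit globally subanalytic selections. Each such set has finitely many connected components, and each component is connected by continuous paths that are $C^1$ outside a finite set.*

(ii) *For small $r>0$, a globally subanalytic function $\varphi(r)$ either vanishes identically or has a convergent Puiseux expansion. In the second case $\varphi(r)\sim Cr^e$ with $C\neq0$ and $e\in\mathbb Q$. If $\varphi$ is bounded, then $\varphi'(r)=O(r^{-\theta})$ for some $\theta<1$.*

(iii) *In a globally subanalytic family of such functions, only finitely many exponents $e$ occur.*

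*Remark 2.1.* Let $\{X_r\}_{0<r<1}$ be a globally subanalytic family of subsets of $\mathbb R^l$. Its *limit* $X_0$ consists of all limits of sequences $P_i\in X_{r_i}$ with $r_i\to0$. This set is closed and globally subanalytic. Applying (ii) to the relevant distance functions gives two facts.

(a) For each $P\in X_0$, $\operatorname{dist}(P,X_r)\to0$ as $r\to0$.

(b) For each $R$ there is $\varepsilon>0$ such that $\operatorname{dist}(P,X_0)=O(r^\varepsilon)$, uniformly for $P\in X_r$ with $|P|\le R$.

*Remark 2.2.* Let $f$ be a proper lower semicontinuous convex function with a minimizer. Its subdifferential is
$$\partial f(x):=\{v\in T_xM: f(y)\ge f(x)+\langle v,\exp_x^{-1}y\rangle\text{ for all }y\in M\}.$$
It is monotone and satisfies (H1), with $J_cx$ the minimizer of $f+d^2(\cdot,x)/(2c)$.

If the graph of $f$ is subanalytic in $M\times\mathbb R$, then (H2) holds too. Indeed, $f(x)$ is bounded on bounded parts of $\operatorname{gph}\partial f$. Also, the defining inequality needs testing only when $d(x,y)\le1$ and $f(y)\le f(x)+\|v\|$. Thus Proposition 2.1(i) applies.

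For a sequence generated by Algorithm P, write
$$c_n:=\lambda_{n-1}^{-1},\qquad t_n:=c_1+\dots+c_n,\qquad v_n:=c_n^{-1}\exp_{x_n}^{-1}x_{n-1}\in A(x_n).$$
We consider two conditions, each of which implies $t_n\to+\infty$.

**(P1)** $\sup_n\lambda_n<+\infty$.

**(P2)** $A=\partial f$ for a proper lower semicontinuous convex $f$, and $\sum_n\lambda_n^{-1}=+\infty$.

By (2.1) and monotonicity, every $(p,q)\in\operatorname{gph}A$ satisfies
$$d^2(x_n,p)+c_n^2\|v_n\|^2\le d^2(x_{n-1},p)-2c_n\langle q,\exp_p^{-1}x_n\rangle. \tag{2.2}$$
Monotonicity also gives $\|v_{n+1}\|\le\|q\|$ for every $q\in A(x_n)$.

Given $(p,q)\in\operatorname{gph}A$ and an index $n$, define the *companion sequence* by $(p_n,q_n):=(p,q)$ and, for $j>n$, by $p_j:=J_{c_j}p_{j-1}$ and $q_j:=c_j^{-1}\exp_{p_j}^{-1}p_{j-1}$. Then
$$q_j\in A(p_j),\qquad\|q_j\|\le\|q\|,\qquad d(x_j,p_j)\le d(x_n,p)\qquad(j\ge n). \tag{2.3}$$

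The next lemma is standard. In Hilbert spaces, its last estimate is due to Güler [13].

**Lemma 2.2.** *Suppose that (P1) or (P2) holds. Then $\{x_n\}$ converges to some $\bar x\in S$. With $r_n:=d(x_n,\bar x)$ and $n<N$, the following assertions hold.*

(i) *The sequence $\|v_n\|$ is nonincreasing and tends to $0$.*

(ii) *$d(x_N,p)\le d(x_n,p)+(t_N-t_n)\|q\|$ for all $(p,q)\in\operatorname{gph}A$. In particular, $r_n$ is nonincreasing and $r_n\le2d(x_n,S)$.*

(iii) *$\|v_N\|^2\sum_{n<j\le N}c_j^2\le r_n^2$. Under (P2), $(t_N-t_n)\|v_N\|\le r_n$.*

*Proof.* We have already seen that $\|v_n\|$ is nonincreasing. The first inequality in (ii) follows from (2.3).

For the moment, let $\bar x$ be any point of $S$. Summing (2.2) with $(p,q)=(\bar x,0)$ gives the first estimate in (iii). Under (P2), normalize $\min f=0$. The subgradient inequality and (2.1) give
$$f(x_{j-1})\ge f(x_j)+c_j\|v_j\|^2,\qquad r_{j-1}^2\ge r_j^2+c_j^2\|v_j\|^2+2c_jf(x_j).$$
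Hence $f(x_j)\ge(t_N-t_j)\|v_N\|^2$ for $j\le N$, and
$$r_n^2\ge\|v_N\|^2\sum_{n<j\le N}\bigl(c_j^2+2c_j(t_N-t_j)\bigr)=\|v_N\|^2(t_N-t_n)^2.$$

In both cases $\|v_n\|\to0$, so the cluster points of the bounded sequence $\{x_n\}$ lie in $S$. Since $d(x_n,z)$ is nonincreasing for each $z\in S$, the sequence converges. Its limit $\bar x$ satisfies $d(\bar x,z)\le d(x_n,z)$ for $z\in S$, whence $r_n\le2d(x_n,S)$. ∎

The sequence *terminates* if $x_n\in S$ for some $n$; it is then constant from that index on. Otherwise $r_n>0$ and $v_n\ne0$ for all $n$.

From now on we identify $M$ with $\mathbb R^m$ through normal coordinates at $\bar x$. These coordinates are analytic, $\bar x=0$, and $d(x,0)=|x|$. The symbols $v\cdot w$, $|v|$, and $\operatorname{dist}$ refer to the Euclidean structure. For $|x|,|y|\le\rho\le1$,
$$\langle v,w\rangle_x=v\cdot w+O(\rho|v||w|),\qquad \exp_x^{-1}y=y-x+O(\rho|y-x|). \tag{2.4}$$
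In particular, $d(x,y)=(1+O(\rho))|x-y|$ and
$$x_{n-1}-x_n=c_nv_n+O(r_{n-1}c_n|v_n|). \tag{2.5}$$
The Gauss lemma gives $\langle v,-\exp_x^{-1}0\rangle=v\cdot x$. Thus $v\cdot x\ge0$ on $\operatorname{gph}A$.

By (2.4), monotonicity survives rescaling. Let $\rho_i\to0^+$ and $s_i>0$. If $(y,\eta)$ and $(y',\eta')$ are both limits of sequences $(p_i/\rho_i,q_i/s_i)$ with $(p_i,q_i)\in\operatorname{gph}A$, then
$$(\eta-\eta')\cdot(y-y')\ge0. \tag{2.6}$$

## 3. Characteristic cones and rate of convergence

We begin by measuring the order to which $A$ vanishes in each direction at $\bar x$. The set $G:=\{(x,v)\in\operatorname{gph}A:|x|\le1,\ |v|\le1\}$ is compact and subanalytic. For $y\in\mathbb R^m$ and $\varepsilon,r>0$, put
$$\psi(y,\varepsilon,r):=\min\bigl(\{1\}\cup\{|v|:(x,v)\in G,\ |x-ry|\le\varepsilon r\}\bigr).$$
Let $e(y,\varepsilon)$ be the exponent of this function as $r\to0$, with $e(y,\varepsilon):=+\infty$ if it vanishes for small $r$. By Proposition 2.1(iii), these exponents form a finite subset of $\mathbb Q_{\ge0}\cup\{+\infty\}$.

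**Definition 3.1.** Set $e(y):=\min_{\varepsilon>0}e(y,\varepsilon)$. For $k>0$, the *characteristic cones* of $A$ at $\bar x$ are
$$D_k:=\{y:e(y)\ge k\},\qquad Z_k:=\{y:e(y)>k\}.$$

Clearly $e(0)=+\infty$ and $e(\mu y)=e(y)$ for $\mu>0$. If $|y'-y|\le\varepsilon/2$, then $\psi(y',\varepsilon/2,r)\ge\psi(y,\varepsilon,r)$. Hence $e(y')\le e(y)$ for $y'$ near $y$, so $D_k$ and $Z_k$ are closed cones. The polar cone of a set $K$ is denoted by $K^\circ:=\{\nu:\nu\cdot z\le0\text{ for all }z\in K\}$.

**Lemma 3.2.** *Let $k>0$ and $\rho_i\to0^+$. All pairs $(p_i,q_i)$ below belong to $\operatorname{gph}A$.*

(i) *Suppose that $p_i/\rho_i\to y$. If $q_i\to0$, then $e(y)>0$. If $q_i=o(\rho_i^k)$, then $y\in Z_k$.*

(ii) *If $y\in Z_k$, there are pairs with $p_i/\rho_i\to y$ and $q_i=o(\rho_i^k)$. If $y\in D_k$ and $\varepsilon>0$, then for large $i$ there are pairs with $|p_i-\rho_iy|\le\varepsilon\rho_i$ and $q_i=O(\rho_i^k)$.*

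(iii) *Suppose that $(p_i,q_i)\to(0,0)$, $q_i\ne0$, and $q_i/|q_i|\to\nu$. If $|p_i|^k=O(|q_i|)$, then $\nu\in Z_k^\circ$. If $|p_i|^k=o(|q_i|)$, then $\nu\in D_k^\circ$.*

*Proof.* In (i), we have $\psi(y,\varepsilon,\rho_i)\le|q_i|$ for each $\varepsilon$ and all large $i$, which gives both claims. Assertion (ii) follows from the definition, by letting $\varepsilon$ tend slowly to $0$ in the first case.

For (iii), put $s_i:=|q_i|$. In the first case take $\sigma_i:=s_i^{1/k}$, and pass to a subsequence with $p_i/\sigma_i\to p$. Assertion (ii) at the scales $\sigma_i$ and (2.6) give $\nu\cdot(p-z)\ge0$ for all $z\in Z_k$. Since $Z_k$ is a cone, $\nu\in Z_k^\circ$.

In the second case choose $\sigma_i>0$ with $|p_i|=o(\sigma_i)$ and $\sigma_i^k=o(s_i)$. For $y\in D_k$ and $\varepsilon>0$, the same argument gives $\nu\cdot y'\le0$ for some $y'$ with $|y'-y|\le\varepsilon$. Let $\varepsilon\to0$. ∎

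In Lemmas 3.3–3.6, $\{x_n\}$ is a nonterminating sequence with limit $\bar x=0$, and (P1) or (P2) holds. Put $u_n:=x_n/r_n$, let $\Omega$ be the set of cluster points of $\{u_n\}$, and define
$$k:=\min_{y\in\Omega}e(y). \tag{3.1}$$

**Lemma 3.3.** *The number $k$ is finite, positive, and rational. Moreover, $\Omega\subset D_k$ and $\Omega\not\subset Z_k$.*

*Proof.* Let $y\in\Omega$. Since $v_n\to0$, Lemma 3.2(i) gives $e(y)>0$. If $e(y)=+\infty$, then $\psi(y,1/4,r_n)=0$ for large $n$. Hence $d(x_n,S)\le(1/4+o(1))r_n$ along a subsequence, contrary to Lemma 2.2(ii). The remaining assertions follow from (3.1). ∎

The natural unit of time at distance $r$ from $\bar x$ is $r^{1-k}$. The next lemma shows that the sequence is close to $Z_k$ after many such units.

**Lemma 3.4.** *Let $n_i\to\infty$, $N_i>n_i$, and $\rho_i:=r_{n_i}$. If $(t_{N_i}-t_{n_i})\rho_i^{k-1}\to+\infty$, then $\operatorname{dist}(x_{N_i},Z_k)=o(\rho_i)$.*

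*Proof.* We may assume that $x_{N_i}/\rho_i\to y^*$, and must show that $y^*\in Z_k$. Put $\hat c_j:=c_j\rho_i^{k-1}$ for $n_i<j\le N_i$, so that $T_i:=\sum_j\hat c_j\to+\infty$.

If (P2) holds, or if $\sum_j\hat c_j^2$ is unbounded in $i$, then Lemma 2.2(iii) gives $v_{N_i}=o(\rho_i^k)$ along a subsequence. Lemma 3.2(i) then applies. Under (P1) with $k\le1$, the numbers $\hat c_j$ are bounded away from zero, so $\sum_j\hat c_j^2\to+\infty$. It remains to treat the case where $k>1$ and $\sum_j\hat c_j^2\le C$.

*Step 1: a homogeneous operator.* Let $B$ be the operator whose graph is the limit of the family $\{(p/r,q/r^k):(p,q)\in G\}$. By Remark 2.1(a) and (2.6), $B$ is monotone. By construction, $B(\mu y)=\mu^kB(y)$ for $\mu>0$.

Given $y\in\mathbb R^m$, take $c:=r^{1-k}$, $p:=J_c(ry)$, and $q:=c^{-1}\exp_p^{-1}(ry)$. Then $|p|\le r|y|$ and $p/r+q/r^k\to y$ as $r\to0$. Thus $I+B$ is onto, and $B$ is maximal monotone.

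*Step 2: a trajectory of $B$.* At most $CT_i^{1/2}$ of the numbers $\hat c_j$ exceed $T_i^{-1/4}$, and their sum is at most $CT_i^{1/4}$. Consequently there is a run of indices $n_i'<j\le N_i'$, contained in $(n_i,N_i]$, on which $\max\hat c_j\to0$ and $\sum\hat c_j\to+\infty$.

Pass to a subsequence with $x_{n_i'}/\rho_i\to y$. Then $|y|\le1$, and $y\in D_k$ by Lemma 3.3. Fix $\varepsilon\in(0,1)$. At the index $n_i'$, start a companion sequence $\{p_j\}$ from the pair that Lemma 3.2(ii) provides for $y$ and $\varepsilon$.

Let $Y_i$ be the polygonal curve with value $p_j/\rho_i$ at time $(t_j-t_{n_i'})\rho_i^{k-1}$. These curves are bounded by $2$, and they are uniformly Lipschitz by (2.3). A subsequence converges locally uniformly to a Lipschitz curve $Y$ on $[0,+\infty)$.

Let $\eta\in B(z)$, and approximate $(z,\eta)$ by points of $G$ rescaled at $r=\rho_i$. Sum (2.2) along the companion sequence, divide by $\rho_i^2$, and pass to the limit. This gives
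$$|Y(\tau')-z|^2-|Y(\tau)-z|^2\le-2\int_\tau^{\tau'}\eta\cdot(Y(s)-z)\,ds\qquad(\tau<\tau').$$
By maximality, $-Y'(\tau)\in B(Y(\tau))$ wherever $Y$ is differentiable.

*Step 3: scaling, as in [3].* The curve $\tau\mapsto\mu Y(\mu^{k-1}\tau)$ solves the same inclusion. By monotonicity, its distance from $Y(\tau)$ is at most $2|\mu-1|$. Differentiation at $\mu=1$ gives $|Y(\tau)+(k-1)\tau Y'(\tau)|\le2$. We may therefore fix $\tau$ with $|Y'(\tau)|\le\varepsilon$.

Approximate $(Y(\tau),-Y'(\tau))$ by rescaled points of $G$. By (2.3), we obtain indices $j_i\le N_i$ and pairs $(p_i',q_i')\in G$ with
$$d(x_{j_i},p_i')\le(\varepsilon+o(1))\rho_i,\qquad\|q_i'\|\le(\varepsilon+o(1))\rho_i^k.$$
A second companion sequence carries these bounds from $j_i$ to $N_i$. Hence $\psi(y^*,2\varepsilon,\rho_i)\le2\varepsilon\rho_i^k$ for infinitely many $i$.

The number $\varepsilon$ is arbitrary, and $\psi$ is nonincreasing in its second argument. Thus $\liminf_{r\to0}r^{-k}\psi(y^*,\varepsilon_0,r)=0$ for every $\varepsilon_0>0$. This means that $y^*\in Z_k$. ∎

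We show next that the sequence cannot alternate between different exponents.

**Lemma 3.5.** $\Omega\subset D_k\cap Z_k^\circ$.

*Proof.* Put $b_n:=\operatorname{dist}(u_n,Z_k)$. We first give a construction that will be used twice.

Let $n_i\to\infty$, $u_{n_i}\to y$, $\rho_i:=r_{n_i}$, and $z\in Z_k$. By Lemma 3.2(ii), choose $(p_i,q_i)\in\operatorname{gph}A$ and $\tau_i\to+\infty$ with $p_i/\rho_i\to z$ and $\tau_i\|q_i\|=o(\rho_i^k)$. Let $\ell_i$ be the first index with $t_{\ell_i}-t_{n_i}>\tau_i\rho_i^{1-k}$. By Lemma 2.2(ii),
$$|x_j/\rho_i-z|\le|y-z|+o(1)\quad\text{uniformly for }n_i\le j<\ell_i. \tag{3.2}$$
We claim that
$$\liminf_i b_{\ell_i}>0\quad\Longrightarrow\quad|z|\le|y-z|. \tag{3.3}$$

Assume the left side. Lemma 3.4 gives $b_{\ell_i}r_{\ell_i}=o(\rho_i)$, so $r_{\ell_i}=o(\rho_i)$. Pass to a subsequence with $x_{\ell_i-1}/\rho_i\to y'$. By (2.5), $c_{\ell_i}v_{\ell_i}/\rho_i\to y'$.

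Since $b_{\ell_i}$ stays away from $0$, Lemma 3.2(i) gives $r_{\ell_i}^k=O(|v_{\ell_i}|)$. Lemma 3.2(iii) now shows that $y'\in Z_k^\circ$; this is trivial if $y'=0$. Therefore $|z|\le|y'-z|\le|y-z|$ by (3.2), and (3.3) is proved.

By Lemma 3.3, there is $\beta\in(0,1/8)$ with $\limsup b_n>2\beta$. Suppose that $\liminf b_n=0$. Choose $N_i\to\infty$ with $b_{N_i}>2\beta$, and let $n_i$ be the last index before $N_i$ with $b_{n_i}\le\beta$. Then $n_i\to\infty$. We may assume that $u_{n_i}\to y$, and we choose $z\in Z_k$ with $|y-z|\le\beta$. For large $i$, (3.2) gives
$$b_j\le\frac{\beta+o(1)}{1-2\beta-o(1)}<2\beta\qquad(n_i\le j<\ell_i).$$
Thus $n_i<\ell_i\le N_i$, and so $b_{\ell_i}>\beta$. Then (3.3) gives $1-\beta\le|z|\le\beta$, which is impossible.

Hence $\liminf b_n>0$. Now (3.3) applies to all $y\in\Omega$ and $z\in Z_k$, and gives $2y\cdot z\le1$. Since $Z_k$ is a cone, $y\in Z_k^\circ$. ∎

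**Lemma 3.6.**

(i) *Let $n_i\to\infty$, $N_i\ge n_i$, and $T_i:=(t_{N_i}-t_{n_i})r_{n_i}^{k-1}$. If $T_i\to0$, then $r_{N_i}/r_{n_i}\to1$. If $T_i\to+\infty$, then $r_{N_i}/r_{n_i}\to0$.*

(ii) *$r_n^k=O(|v_n|)$.*

(iii) *$|v_n|=O(r_n^k)$ along the indices with $r_n\le\frac34r_{n-1}$.*

*Proof.* By Lemma 3.5, $\operatorname{dist}(u_n,Z_k)\to1$. Together with Lemma 3.2(i), this gives (ii). Together with Lemma 3.4, it gives the second part of (i).

Suppose that $T_i\to0$. We may assume that $u_{n_i}\to y\in D_k$. Given $\varepsilon>0$, apply Lemma 2.2(ii) to the pairs from Lemma 3.2(ii), with $\rho_i=r_{n_i}$. This yields $r_{N_i}\ge(1-2\varepsilon-o(1))r_{n_i}$, and (i) follows.

If (iii) fails, Lemma 3.2(iii) gives a subsequence of those indices along which $v_n/|v_n|\to\nu\in D_k^\circ$. We may also assume that $u_{n-1}\to y\in D_k$. But (2.5) and $v_n\cdot x_n\ge0$ imply
$$v_n\cdot x_{n-1}\ge(1+o(1))|v_n|\,|x_{n-1}-x_n|\ge(\tfrac14+o(1))|v_n|r_{n-1}.$$
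Thus $\nu\cdot y\ge1/4$, a contradiction. ∎

**Theorem 3.7.** *Let $A$ be monotone with $S\ne\emptyset$, and assume (H1), (H2), and either (P1) or (P2). Let $\{x_n\}$ be a nonterminating sequence generated by Algorithm P, with limit $\bar x$. Then there is a unique $k>0$, called the exponent of the sequence, such that*
$$d(x_n,\bar x)\asymp\sum_{j\ge n}\lambda_j^{-1}d(x_{j+1},\bar x)^k. \tag{3.4}$$
*The exponent is rational. For fixed $A$ and $\bar x$, it takes at most $2m$ values as the initial point and the parameters vary.*

*Proof.* Define $k$ by (3.1). Given a large $n$, let $N$ be the first index with $r_N\le r_n/2$. We show that
$$\sum_{n<j\le N}c_jr_j^k\asymp r_n. \tag{3.5}$$

Since $r_{N-1}>r_n/2$, Lemma 3.6(i) gives $t_{N-1}-t_n=O(r_n^{1-k})$. So the terms with $j<N$ contribute $O(r_n)$. By Lemma 3.6(ii) and (2.5), the last term is $O(c_N|v_N|)=O(r_n)$.

For the lower bound, suppose first that $r_{N-1}\le\frac23r_n$. By Lemma 3.6(i), $(t_{N-1}-t_n)r_n^{k-1}$ is bounded away from zero, and the terms with $j<N$ suffice. Otherwise $r_N\le\frac34r_{N-1}$ and $r_{N-1}-r_N\ge r_n/6$. Then (2.5) and Lemma 3.6(iii) give $r_n=O(c_N|v_N|)=O(c_Nr_N^k)$.

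This proves (3.5). Summing over successive blocks, on each of which $r_n$ is at least halved, gives (3.4). Replacing an exponent that satisfies (3.4) by a larger one makes the sum $o(r_n)$, so $k$ is unique.

For each exponent $k$ occurring at $\bar x$, Lemma 3.5 provides a unit vector $y_k\in D_k\cap Z_k^\circ$. If $k<k'$, then $y_{k'}\in D_{k'}\subset Z_k$, and so $y_k\cdot y_{k'}\le0$. A set of unit vectors in $\mathbb R^m$ with pairwise nonpositive inner products has at most $2m$ elements [23]. ∎

**Corollary 3.8.** *Let $A$ be as in Theorem 3.7, and suppose that $0<\inf_n\lambda_n\le\sup_n\lambda_n<+\infty$. Every sequence generated by Algorithm P satisfies exactly one of the following.*

(i) *It terminates.*

(ii) *Its exponent is $k<1$, and $r_{n+1}\asymp r_n^{1/k}$.*

(iii) *Its exponent is $k=1$, and $0<\liminf r_{n+1}/r_n\le\limsup r_{n+1}/r_n<1$.*

(iv) *Its exponent is $k>1$, and $r_n\asymp n^{-1/(k-1)}$.*

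*Proof.* Let $R_n$ be the right side of (3.4). Then $R_n\asymp r_n$ and $R_{n-1}-R_n\asymp R_n^k$.

If $k>1$, then $R_{n-1}/R_n\to1$ and $R_n^{1-k}-R_{n-1}^{1-k}\asymp1$, which gives (iv). If $k\le1$, then $R_{n-1}\asymp R_n^k$. This gives (ii) and the lower bound in (iii). The upper bound follows from $r_{n-1}^2\ge r_n^2+c_n^2\|v_n\|^2$ and Lemma 3.6(ii). ∎

*Remark 3.1.* In the setting of Corollary 3.8, a sequence that converges faster than every power of $1/n$ converges at least Q-linearly, whether or not $A$ is metrically subregular. A sequence with $r_{n+1}=O(r_n^q)$ for every $q$ terminates, whether or not a sharpness condition holds.

## 4. Limiting directions of the algorithm

In this section $A=\partial f$, where $f$ is proper, lower semicontinuous, and convex, with a subanalytic graph and $\min f=0$. We assume (P2), and fix a nonterminating sequence with limit $\bar x=0$ and exponent $k$. Put
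$$\xi_n:=\frac{v_n}{r_n^k},\qquad F_n:=\frac{f(x_n)}{r_n^{k+1}},\qquad a_n:=\xi_n\cdot u_n,\qquad g_n:=|\xi_n-a_nu_n|.$$
The subgradient inequality gives $0\le F_n\le a_n$.

**Lemma 4.1.** $|\xi_n|\asymp1$.

*Proof.* The lower bound is Lemma 3.6(ii). By Lemma 3.6(i), there are $\tau>0$ and $n_0$ such that $r_n\ge r_j/2$ whenever $n\ge j\ge n_0$ and $t_n-t_j\le\tau r_j^{1-k}$.

Given a large $n$, take the smallest such $j$. Then $j>n_0$, because $t_n\to+\infty$. If $r_j\le\frac34r_{j-1}$, Lemma 3.6(iii) gives $\|v_n\|\le\|v_j\|=O(r_j^k)$. Otherwise, Lemma 2.2(iii) and the choice of $j$ give
$$\|v_n\|\le\frac{r_{j-1}}{t_n-t_{j-1}}\le\frac{r_{j-1}^k}{\tau}=O(r_j^k).$$
Since $r_j\le2r_n$, the upper bound follows. ∎

Let $W$ be the limit, in the sense of Remark 2.1, of the family
$$W_r:=\{(u,\xi,F):|u|=1,\ (ru,r^k\xi)\in G,\ F=f(ru)/r^{k+1}\}.$$
It depends only on $f$, $\bar x$, and $k$. For a triple $(u,\xi,F)$, write $\xi^\perp:=\xi-(\xi\cdot u)u$.

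**Lemma 4.2.**

(i) *If $(u,\xi,F)$ and $(\hat u,\hat\xi,\hat F)$ belong to $W$, then $\hat F\ge F+\xi\cdot(\hat u-u)$ and $\xi\cdot u=(k+1)F$.*

(ii) *The coordinate $F$ takes finitely many values on the subset of $W$ where $\xi^\perp=0$.*

(iii) *Given $F_*\in\mathbb R$ and $R>0$, there are $\theta\in[\frac12,1)$ and $C,\delta>0$ such that*
$$|F-F_*|^\theta\le C|\xi^\perp|\quad\text{for all }(u,\xi,F)\in W\text{ with }|\xi|\le R,\ |F-F_*|\le\delta.$$

*Proof.* (i) Fix $\mu>0$. By Remark 2.1(a), we can approximate the first triple in $W_r$ and the second in $W_{\mu r}$. The subgradient inequality and (2.4) give, in the limit,
$$\mu^{k+1}\hat F\ge F+\xi\cdot(\mu\hat u-u).$$
Taking $\mu=1$ proves the inequality in (i). When the triples coincide, equality holds at $\mu=1$, and differentiation in $\mu$ proves the identity.

(ii) Consider a differentiable path in $W$. By (i), the function $\sigma\mapsto F(\sigma)-\xi(s)\cdot u(\sigma)$ has a minimum at $\sigma=s$. Since $|u|=1$,
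$$F'(s)=\xi^\perp(s)\cdot u'(s). \tag{4.1}$$
So $F$ is constant on each of the finitely many components of the subset in question.

(iii) We treat $F>F_*$; the other side is symmetric. The compact sets $\{(u,\xi,F)\in W:|\xi|\le R,\ F=F_*+s\}$ are either empty for all small $s>0$ or nonempty for all small $s>0$. In the second case, choose a globally subanalytic path that minimizes $|\xi^\perp|$ on these sets. By Proposition 2.1(ii), it is differentiable for small $s$, and $|u'(s)|\le Cs^{-\theta}$ for some $\theta\in[\frac12,1)$. Now (4.1) gives $1\le C|\xi^\perp(s)|s^{-\theta}$. ∎

The normalized step sizes may be very small or very large. To handle both cases together, put
$$h_n:=c_nr_n^{k-1},\qquad L_n:=|u_n+h_n\xi_n|,\qquad\omega_n:=\frac{h_n}{L_n},\qquad\tilde u_n:=\frac{u_n+h_n\xi_n}{L_n}.$$
Since $a_n\ge0$ and $|\xi_n|\asymp1$, we have $L_n\ge1$ and $\omega_n\asymp\min\{1,h_n\}$. Dividing (2.5) by $r_n$ gives
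$$\frac{r_{n-1}}{r_n}=L_n\bigl(1+O(\omega_nr_{n-1})\bigr),\qquad u_{n-1}=\tilde u_n+O(\omega_nr_{n-1}). \tag{4.2}$$
The angle between $u_n$ and $\tilde u_n$ is acute, and its sine is $\omega_ng_n$. Hence
$$\omega_ng_n\le|\tilde u_n-u_n|\le\sqrt2\,\omega_ng_n. \tag{4.3}$$
By Lemma 4.1 and Remark 2.1(b), there is $\varepsilon\in(0,1)$ with
$$\operatorname{dist}\bigl((u_n,\xi_n,F_n),W\bigr)=O(r_n^{2\varepsilon}). \tag{4.4}$$
Set $\gamma_n:=(g_n^2+r_{n-1}^\varepsilon)^{1/2}$. The quantity $V_n$ below is a discrete counterpart of the control function in [14].

**Lemma 4.3.** *There is $K>0$ such that $V_n:=F_n+Kr_n^\varepsilon$ satisfies*
$$V_{n-1}-V_n\ge\tfrac14\omega_n\gamma_n^2\quad\text{for all large }n.$$

*Proof.* We first show that
$$F_{n-1}-F_n\ge\tfrac12\omega_ng_n^2-C\omega_nr_{n-1}^\varepsilon. \tag{4.5}$$

Suppose that $h_n\ge r_{n-1}^\varepsilon$. Then $r_{n-1}^{2\varepsilon}=O(\omega_nr_{n-1}^\varepsilon)$. Lemma 4.2(i), (4.4), and (4.2) give
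$$F_{n-1}-F_n\ge\xi_n\cdot(\tilde u_n-u_n)-C\omega_nr_{n-1}^\varepsilon.$$
Since $h_n\xi_n=L_n\tilde u_n-u_n$, it follows from (4.3) that
$$\xi_n\cdot(\tilde u_n-u_n)=\frac{L_n+1}{2h_n}|\tilde u_n-u_n|^2\ge\tfrac12\omega_ng_n^2.$$
This proves (4.5) in the first case.

Suppose next that $h_n<r_{n-1}^\varepsilon$. Then $\omega_n\le h_n=O(\omega_n)$, and (4.2) gives $r_{n-1}/r_n=1+h_na_n+O(h_nr_{n-1}^\varepsilon)$. The subgradient inequality at $x_n$, with (2.4) and (2.5), gives
$$(r_{n-1}/r_n)^{k+1}F_{n-1}\ge F_n+h_n|\xi_n|^2-Ch_nr_{n-1}.$$
Therefore
$$F_{n-1}-F_n\ge h_n\bigl(|\xi_n|^2-(k+1)F_na_n\bigr)-Ch_nr_{n-1}^\varepsilon.$$
By Lemma 4.2(i) and (4.4),
$$(k+1)F_n=a_n+O(r_n^{2\varepsilon}). \tag{4.6}$$
As $|\xi_n|^2-a_n^2=g_n^2$, we obtain (4.5) again.

Now choose $\alpha>0$ with $|\xi_n|\ge2\alpha$ for all large $n$. Then $g_n\ge\alpha$ or $a_n\ge\alpha$. If $g_n\ge\alpha$ and $n$ is large, the right side of (4.5) is already at least $\omega_n\gamma_n^2/4$.

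If $a_n\ge\alpha$, then $L_n\ge1+\alpha h_n$, so $1/L_n\le1-\alpha\omega_n$. By (4.2), $r_n/r_{n-1}\le1-\alpha\omega_n/2$ for large $n$. Hence
$$r_{n-1}^\varepsilon-r_n^\varepsilon\ge\tfrac12\varepsilon\alpha\,\omega_nr_{n-1}^\varepsilon.$$
It suffices to take $K:=2(C+1)/(\varepsilon\alpha)$, with $C$ from (4.5). ∎

In the following theorem, $P_{\bar x,x_n}$ denotes parallel transport from $x_n$ to $\bar x$.

**Theorem 4.4.** *Let $f$ be a proper lower semicontinuous convex function on $M$ with a subanalytic graph and a minimizer. Suppose that $\sum_n\lambda_n^{-1}=+\infty$. Let $\{x_n\}$ be a nonterminating sequence generated by Algorithm P for $\partial f$, with limit $\bar x$ and exponent $k$. Then there are a unit vector $w\in T_{\bar x}M$ and a number $a>0$ such that*
$$u_n=\frac{\exp_{\bar x}^{-1}x_n}{r_n}\to w,\qquad\frac{P_{\bar x,x_n}v_n}{r_n^k}\to aw,\qquad\frac{f(x_n)-f(\bar x)}{r_n^{k+1}}\to\frac a{k+1}.$$
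*Moreover, $\sum_n|u_n-u_{n-1}|<+\infty$, and (1.3) holds. The pair $(k,a)$ belongs to a finite set that depends only on $f$ and $\bar x$.*

*Proof.* By Lemma 4.3, $V_n$ eventually decreases strictly to some $F_*\ge0$, and $F_n\to F_*$. Put $\Delta_n:=V_n-F_*>0$. Apply Lemma 4.2(iii) at a point of $W$ nearest to $(u_n,\xi_n,F_n)$. Since $\theta\ge1/2$, we obtain
$$\Delta_n^\theta\le C(g_n+r_n^{\varepsilon\theta})\le C'\gamma_n\quad\text{for large }n. \tag{4.7}$$

We now use the usual Łojasiewicz summation; compare [1]. If $\Delta_{n-1}\le2\Delta_n$, then Lemma 4.3 and (4.7) give
$$\omega_n\gamma_n=O\bigl((\Delta_{n-1}-\Delta_n)\Delta_{n-1}^{-\theta}\bigr)=O\bigl(\Delta_{n-1}^{1-\theta}-\Delta_n^{1-\theta}\bigr).$$
Otherwise, since $\omega_n$ is bounded, Lemma 4.3 gives
$$\omega_n\gamma_n=O\bigl(\Delta_{n-1}^{1/2}\bigr)=O\bigl(\Delta_{n-1}^{1/2}-\Delta_n^{1/2}\bigr).$$
Both bounds telescope, so
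$$\sum_n\omega_n\gamma_n<+\infty. \tag{4.8}$$
By (4.2) and (4.3), $|u_n-u_{n-1}|=O(\omega_n\gamma_n)$. Thus $\{u_n\}$ has finite length and converges to a unit vector $w$. By (4.6), $a_n\to a:=(k+1)F_*$.

It remains to control the tangential part of $\xi_n$ at every index. By (4.2), $r_{n-1}/r_n\le1+Ch_n$. Since $r_n\to0$, this forces $\sum_nh_n=+\infty$.

Fix $\delta\in(0,1)$. For large $n$, let $j\le n$ be the largest index with $h_j+\dots+h_n\ge\delta$. Then $j\to\infty$ with $n$, and $\omega_j+\dots+\omega_n$ is bounded away from zero. By (4.8), there are indices $i=i(n)\in[j,n]$ with $g_i\to0$, so that $|\xi_i|\to a$.

We also have $h_{i+1}+\dots+h_n<\delta$, and hence $r_i/r_n\le\exp(C\delta)$. Since $\|v_n\|\le\|v_i\|$,
$$\limsup_n|\xi_n|\le a\exp(Ck\delta).$$
Let $\delta\to0$ and recall that $\xi_n\cdot u_n\to a$. It follows that $\xi_n\to aw$, and $a>0$ by Lemma 4.1. Parallel transport tends to the identity in our coordinates, so the three limits are proved.

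Next, $h_na_n\le L_n-1\le h_n|\xi_n|$. Thus (4.2) gives $r_{n-1}/r_n-1=(a+o(1))h_n$, which is (1.3).

Finally, $(w,aw,F_*)\in W$. By Lemma 4.2(ii), there are finitely many possible values of $a$ for each $k$. By Theorem 3.7, there are finitely many values of $k$. ∎

**Corollary 4.5.** *In Theorem 4.4, suppose that $0<\inf_n\lambda_n\le\sup_n\lambda_n<+\infty$.*

(i) *If $k<1$, then $r_{n+1}/(\lambda_nr_n)^{1/k}\to a^{-1/k}$.*

(ii) *If $k=1$, then $r_n\prod_{j<n}(1+a/\lambda_j)$ has a finite positive limit.*

(iii) *If $k>1$, then $t_n^{1/(k-1)}\exp_{\bar x}^{-1}x_n\to((k-1)a)^{-1/(k-1)}w$.*

*Proof.* Assertion (i) follows from (1.3). If $k>1$, then (1.3) gives $r_n^{1-k}-r_{n-1}^{1-k}=((k-1)a+o(1))c_n$, and summation proves (iii).

If $k=1$, then $h_n=c_n$ and $\omega_n\asymp1$, so $\sum_n\gamma_n<+\infty$. By (4.6) and (4.7), $a_n-a=O(\gamma_n)$. Hence (4.2) gives $r_{n-1}/r_n=(1+ac_n)(1+O(\gamma_n))$, and (ii) follows. ∎

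## 5. Applications

### 5.1. Fixed point iterations

**Corollary 5.1.** *Let $T:\mathbb R^m\to\mathbb R^m$ be firmly nonexpansive, with a subanalytic graph and a fixed point. Every sequence $x_{n+1}=Tx_n$ satisfies one of the four alternatives of Corollary 3.8, with a rational exponent in cases (ii)–(iv). At most $2m$ exponents occur at each fixed point.*

*Proof.* The operator $A:=T^{-1}-I$ is maximal monotone, and $T=J_1$ [11]. Its graph is the image of the graph of $T$ under a linear isomorphism, so (H2) holds. Apply Theorem 3.7 and Corollary 3.8 with $\lambda_n=1$. ∎

The Douglas–Rachford operator of two maximal monotone operators is firmly nonexpansive [11], and it is semialgebraic when they are. Corollary 5.1 therefore classifies the governing Douglas–Rachford sequences for semidefinite programs whenever a fixed point exists. Neither strict complementarity nor uniqueness is needed.

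### 5.2. Tangents of gradient trajectories

Theorem 4.4 allows arbitrarily small steps, and its proof therefore covers flows.

**Theorem 5.2.** *Let $f:M\to\mathbb R$ be convex and real analytic, with a minimizer. Let $x(t)$ be a nonconstant solution of $\dot x=-\operatorname{grad}f(x)$, with limit $\bar x$. Then there are a rational $k>0$, a number $a>0$, and a unit vector $w$ such that, in normal coordinates at $\bar x$,*
$$\frac{x(t)}{|x(t)|}\to w,\qquad\frac{\dot x(t)}{|x(t)|^k}\to-aw\qquad(t\to+\infty).$$
*In particular, the unit tangent $\dot x(t)/|\dot x(t)|$ converges.*

*Proof.* Put $v(t):=\operatorname{grad}f(x(t))$, which never vanishes, and normalize $\min f=0$. By convexity, $\|v(t)\|$ is nonincreasing. By monotonicity, $d(x(t),p)$ grows at a rate of at most $\|\operatorname{grad}f(p)\|$.

For a minimizer $z$ we have $\frac{d}{dt}d^2(x(t),z)\le-2f(x(t))$. Also $f(x(t))\ge(T-t)\|v(T)\|^2$ for $t\le T$. Integration over $[s,T]$ gives $(T-s)\|v(T)\|\le d(x(s),z)$. As in Lemma 2.2, $x(t)$ converges to a minimizer $\bar x$.

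Take a partition $0=t_0<t_1<\cdots$ with $t_n\to+\infty$ that contains the positive integers. Set $x_n:=x(t_n)$, $v_n:=v(t_n)$, and $c_n:=t_n-t_{n-1}$. The preceding estimates give all the conclusions of Lemma 2.2.

On each interval $[j,j+1]$, the functions $|x|$ and $|v|$ are bounded away from zero, and $v$ is uniformly continuous. Hence there are $\delta_j>0$ such that (2.5) holds whenever the mesh on $[j,j+1]$ is at most $\delta_j$ for every $j$. Call such partitions admissible.

Under (P2), the proofs of Theorems 3.7 and 4.4 use only the following properties of the sequence: $v_n\in\partial f(x_n)$, $t_n\to+\infty$, the conclusions of Lemma 2.2, and (2.5). So the asserted limits exist along every admissible partition.

The union of two admissible partitions is admissible, so $(k,a,w)$ does not depend on the partition. Every sequence of times tending to $+\infty$ is contained in an admissible partition. Hence the limits exist as $t\to+\infty$. ∎

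## 6. Examples

The first example shows that the restrictions on the exponents in Theorem 3.7 are sharp. The second shows that Theorem 4.4 fails for general monotone fields. The third shows that smoothness cannot replace subanalyticity.

*Example 6.1.* Let $k_1,\dots,k_m,l_1,\dots,l_m$ be distinct positive rationals. On $\mathbb R^m$, consider the semialgebraic convex function
$$f(x):=\sum_{i=1}^m\left(\frac{\max\{x_i,0\}^{k_i+1}}{k_i+1}+\frac{\max\{-x_i,0\}^{l_i+1}}{l_i+1}\right).$$
A sequence that starts on an open coordinate half-axis stays on it. It satisfies $r_{n-1}=r_n+c_nr_n^k$, where $k$ is the corresponding $k_i$ or $l_i$. Thus any $2m$ positive rationals can occur together as the exponents at one solution.

On a general $M$, the function $d(\cdot,\bar x)^{k+1}/(k+1)$ gives the same recursion for any prescribed rational $k>0$.

*Example 6.2.* Identify $\mathbb R^2$ with $\mathbb C$, and let $A(z):=(1+\mathrm i)|z|^2z$. In the polar frame, the symmetric part of its Jacobian is
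$$|z|^2\begin{pmatrix}3&1\\1&1\end{pmatrix}.$$
So $A$ is a maximal monotone polynomial map.

With $\lambda_n=1$ and $z_0\ne0$, Algorithm P gives $z_{n-1}=z_n(1+(1+\mathrm i)r_n^2)$. Hence $r_n^{-2}-r_{n-1}^{-2}\to2$ and $r_n\sim(2n)^{-1/2}$, in agreement with Corollary 3.8 for $k=3$. However, the argument of $z_n$ decreases by $(1+o(1))/(2n)$ at step $n$. Every unit vector is therefore a cluster point of $z_n/r_n$.

*Example 6.3.* Let $f$ be a smooth convex function on $\mathbb R$ that equals $\exp(-1/x^2)$ for small $x\ne0$. With $\lambda_n=1$ and $x_0>0$, the sequence does not terminate, and
$$r_n=\sum_{j>n}f'(r_j).$$
Since $f'(r)=o(r^k)$ for every $k$, relation (3.4) holds for no exponent.
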